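# PAYING BY THE TOKEN: THE OPTIMAL COST OF UNIVERSAL BLACK-BOX MODEL EQUALITY TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An auditor who compares a language model API with a reference pays for every token it reads. The cheapest way to spend those tokens depends on the substituted model, which the auditor does not know. We determine the price of this ignorance up to logarithmic factors. Our benchmark knows both models, decides token by token which responses to continue, and may use any statistic of the prefixes that responses share. We construct one audit that detects every substitution such a benchmark can detect with $n$ responses and $c$ tokens. It uses $\widetilde O(nc^{5/3})$ tokens, independently of the vocabulary size and with no assumption on the models. We prove a matching lower bound, already for two symbols. In terms of tokens alone, the optimal cost is $\widetilde\Theta(c^{8/3})$. The exponent falls to $7/4$ if the benchmark must fix its response length in advance. Two natural enlargements of the benchmark admit no polynomial bound.

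## 1 INTRODUCTION

Model equality testing asks whether an API and a trusted reference generate the same distribution of responses (Gao et al., 2025). Since APIs bill by the token, the relevant resource is the amount of text purchased.

Anonymous (2026) showed that one character per response is often enough in practice. Their ablations also show that longer responses can be cheaper for some pairs of models, and that the benefit depends on the length chosen. Their theorem concerns a simplified attention model and a query selected with knowledge of both endpoints.

A real auditor lacks this knowledge, and it has more choices than a response length. It can stream responses, abandon most of them early, and follow a few for a long time. When one design finds nothing, another of the same cost might have succeeded. This leads to our question:

*What does it cost to run a single audit that succeeds whenever an audit tailored to the two models would?*

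Standard guarantees do not answer it. Testing closeness in total variation for length-$L$ responses over $K$ symbols takes $\Omega(K^{2L/3})$ samples (Chan et al., 2014). Competitive testing removes the dependence on the domain size (Acharya et al., 2011; 2012), but treats each sample as one indivisible symbol. It therefore covers neither partial agreement between responses nor adaptive spending.

Our audit surveys a few responses and assigns each observed prefix a quota, which decreases with the length of the prefix. It then streams fresh responses and abandons each one when it leaves the survey or meets an exhausted quota. The analysis charges the information obtained by a tailored auditor to the tokens that auditor buys.

Our **main contributions** are: (i) **An optimal universal audit.** The quota audit costs $\widetilde O(nc^{5/3})$ tokens, and no audit can improve on this by more than logarithmic factors. (ii) **The effects of prompt fees and length caps.** We determine the optimal cost in both settings. (iii) **The limits of universality.** If the benchmark can compare individual symbols at arbitrary positions, the exponent grows linearly with response length, and we find it for every length $L\ge2$. If it can restart generation from a prefix, the cost is nearly exponential.

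## 2 RELATED WORK

**Black-box auditing.** Gao et al. (2025) compare completions with a kernel test. Chauvin et al. (2026) search for inputs whose first output token is sensitive to model changes. Bruckner (2026) and Anonymous (2026) use single-token answers to fixed prompts. These works study particular audits. We compare one audit with a whole class of tailored audits.

**Competitive testing.** The closest work is that of Acharya et al. (2011; 2012), who introduced the comparison with the best label-invariant test that knows both distributions. For single symbols, the 2012 paper proves that $\widetilde O(n^{3/2})$ samples suffice and $\widetilde\Omega(n^{7/6})$ are needed to match an $n$-sample benchmark. We adopt their viewpoint for strings whose symbols are bought adaptively. Diakonikolas and Kane (2016) and Lam-Weil et al. (2022) give other instance-dependent guarantees. We use the optimal Hellinger closeness bounds of Diakonikolas and Kane (2016) and Daskalakis et al. (2018) as black boxes.

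**Testing distributions over strings.** Goldreich and Ron (2023) charge for each position read and measure distance by an earth mover's metric. Price et al. (2026) estimate total variation between autoregressive models using prefix queries. Our audit needs only ordinary streamed responses.

**Adaptive queries.** The martingale step in Lemma A.3 is a weighted form of the decision-tree argument of O'Donnell and Servedio (2007); see also Schramm and Steif (2010). We apply it to within-pair swaps like those in a paired permutation test.

## 3 PROBLEM FORMULATION

**Notations.** Fix a prompt and a finite alphabet $\Sigma\supseteq\{0,1\}$. An endpoint is a distribution on infinite strings over $\Sigma$, with finished responses padded. The reference is $p$, the API is $q$, and $r:=(p+q)/2$. For a word $v$, let $p(v)$ be the probability that a response begins with $v$. Write $u\preceq v$ if $u$ is a prefix of $v$, allowing the empty word and $v$ itself. Let $\operatorname{lcp}(x,y)$ be the length of the longest common prefix. Define
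$$H^2(\alpha,\beta):=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2\le 2.$$
Tildes hide polylogarithmic factors in the benchmark's budget.

**Definition 3.1 (Auditor).** An auditor may open an independent response from either endpoint, or buy the next symbol of any opened response for one token. It acts adaptively, may be randomized, and finally accepts or rejects. An *$(n,c)$-auditor* opens at most $n$ responses per endpoint and buys at most $c$ tokens.

An auditor is *valid* if it rejects with probability at most $1/3$ whenever the endpoints are equal. It *detects* $(p,q)$ if it rejects that pair with probability at least $2/3$.

**Definition 3.2 (Prefix auditor).** A *prefix auditor* knows the source of each response, but uses the purchased text only by checking whether two purchased prefixes are equal.

A prefix auditor designed for $(p,q)$ may depend on all next-token probabilities of both models. It cannot recognize a token by name. Some such restriction is necessary: an auditor that knows the names separates any two distributions at constant distance with $O(1)$ responses, however large their supports.

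The class contains the total variation permutation test of Anonymous (2026) at every response length, with the parser regarded as part of the endpoint. It also contains collision tests, kernels of the common prefix length, and early-stopping rules based on these.

**Definition 3.3 (Universal cost).** For a class $\mathcal P$ of pairs, $U(\mathcal P)$ is the least token budget of a single valid auditor that detects every pair in $\mathcal P$. This auditor need not be a prefix auditor. We consider three classes. In each, the benchmark may depend on the pair.

- $\mathcal P_{\rm str}(n,c)$ consists of the pairs detected by some valid prefix $(n,c)$-auditor.
- $\mathcal P_{\rm cap}(n,L)$ consists of the pairs detected by some valid prefix auditor that reads $n$ responses per endpoint to length $L$.
- $\mathcal P_{\rm sym}(n,L)$ is defined likewise, except that the benchmark may be any valid test invariant under permutations of $\Sigma$.

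## 4 PROPOSED METHOD

We first describe the audit and then state its guarantees.

### 4.1 The Quota Audit

Let $1\le n\le c$ be integers and let $C_0$ be a large absolute constant. Set
$$\lambda:=\lceil C_0\log(2c)\rceil,\quad M:=10n\lambda^3,\quad B:=\lambda^{11}c^{5/3},\quad S:=\lceil\log_2(c+1)\rceil,\quad d_s:=2^s-1.$$
Thus $S\le\lambda$ and $d_{S-1}<c\le d_S$. The endpoint of every response is chosen by a fair coin.

**Survey.** Read $M$ responses to length $c$. For $|u|<c$, let $M_u$ count those that begin with $u$, and define the quota
$$Q(u):=\left\lceil \frac{B\,M_u}{|u|+1}\right\rceil .$$

**Streaming.** For each $s=0,\dots,S-1$, run a round of $Q(\varnothing)$ fresh responses, one at a time. A response whose purchased prefix is $u$ is *admitted at $u$* if fewer than $Q(u)$ responses have been admitted there in this round. Otherwise it is abandoned. After admission at a prefix shorter than $d_s$, buy one symbol and repeat. After admission at length $d_s$, buy a block of $2^s$ symbols and stop.

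**Partitions.** Let $T$ be a collection of words of length $\ell$. The partition $\Pi(T)$ groups words $x\in\Sigma^\ell$ by the vector $(\operatorname{lcp}(x,y))_{y\in T}$. Each cell is determined by the longest prefix of $x$ that occurs in $T$, so there are at most $|T|\ell+1$ cells. Write $H_T^2(\alpha,\beta)$ for the squared Hellinger distance between the induced distributions on cells. It can only increase when $T$ grows.

The *pilot test* with parameters $(k,\varepsilon,\rho,\eta)$ draws several collections $T$, each with $k$ words from each distribution. It then tests closeness on each $\Pi(T)$ using separate samples. Lemma A.2 specifies it fully.

**Decision.** In each round $s$, apply the following checks.

1. At each word with at least $\lambda^2$ admitted responses, reject if the fraction from $p$ is outside $[3/8,5/8]$.
2. At each word of length $d_s$, apply the pilot test to the purchased blocks. Try all powers of two $k\in[1,4\lambda n]$ and $\varepsilon\in[1/(2\lambda^6c),1]$, with $\rho=\varepsilon/\sqrt c$ and $\eta=2^{-\lambda}$. Skip any choice for which too few blocks are available. Reject if any test rejects.

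Accept if no check rejects.

### 4.2 Theoretical Analysis

Below, $n_0$ is a sufficiently large absolute constant.

**Theorem 4.1 (Optimal cost of universal auditing).** *For every finite alphabet and $1\le n\le c$, the quota audit is valid, detects every pair in $\mathcal P_{\rm str}(n,c)$, and buys*
$$O\big(nc^{5/3}\log^{16}(2c)\big)$$
*tokens. Conversely, for every alphabet with at least two symbols and $n_0\le n\le c$,*
$$U(\mathcal P_{\rm str}(n,c))=\Omega\big(nc^{5/3}/\log^4 n\big).$$
*The implied constants are absolute.*

Taking $n=c$ gives $\widetilde\Theta(c^{8/3})$. The benchmark may interleave and resume responses, although the quota audit does neither. Majority voting reduces both errors to $\eta$ at an additional factor $O(\log(1/\eta))$.

Input tokens can be charged as well.

**Corollary 4.2 (Prompt fees).** *Suppose opening a response costs an additional integer fee $\varphi\ge1$. For $c\ge4n_0\varphi$, the optimal cost of matching all valid prefix auditors of total cost $c$ is $\widetilde\Theta(c^{8/3}/\varphi)$.*

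The next result shows how much of the cost is due to the benchmark's adaptivity.

**Theorem 4.3 (Fixed response length).** *Let $n\ge n_0$, $L\ge 8\log_2n$ and $c=nL$. For every alphabet with at least two symbols,*
$$U(\mathcal P_{\rm cap}(n,L))=\widetilde\Theta\big(\min\{c^{7/4},\,n^{1/3}c^{5/3}\}\big).$$
*The upper bound holds for all $L\ge1$.*

Finally, we consider two stronger benchmarks.

**Theorem 4.4 (Limits of universality).**

*(a) For fixed $L\ge2$, $n\ge n_0$ and $|\Sigma|\ge n$,*
$$U(\mathcal P_{\rm sym}(n,L))=\widetilde\Theta(n^{\gamma_L}),\qquad \gamma_L:=\min\Big\{1+\frac{3L}4,\ \frac{4+2L}3\Big\},$$
*where the hidden factors may depend on $L$.*

*(b) Suppose all auditors may also pay one token to draw a fresh next symbol, from either endpoint, after any prefix already seen. Then matching all valid prefix auditors of cost $c$ requires $2^{\Omega(c/\log c)}$ tokens.*

The class in part (a) includes Hamming-kernel tests. For one symbol its exponent is at most $3/2$ (Acharya et al., 2012), and a second symbol already raises it to $5/2$.

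The proofs are in Appendices A–C.

## 5 CONCLUSION

We determined, up to logarithmic factors, the token cost of matching every tailored prefix audit. The exponent is $8/3$ against adaptive streaming and $7/4$ against a fixed response length, and neither depends on the vocabulary. These are worst-case rates for one prompt and independent responses. They do not cover a provider that reacts to the audit. We have not optimized the logarithmic factors or evaluated the method empirically.

# Appendix

**LIST OF CONTENTS**

- **Section A**: Proof of the Streaming Upper Bound.
- **Section B**: Proof of the Streaming Lower Bound.
- **Section C**: Prompt Fees, Length Caps, and Stronger Benchmarks.

## A PROOF OF THE STREAMING UPPER BOUND

We first bound the advantage of an adaptive auditor by Hellinger distances on random partitions. We then show that a successful auditor forces the existence of prefixes at which the quota audit can afford to find a difference.

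Apart from standard probability inequalities and the minimax theorem, we use only the following published result. Define
$$m(D,\varepsilon):=\min\{D^{3/4}\varepsilon^{-1},\ D^{2/3}\varepsilon^{-4/3}\}.$$

**Lemma A.1 (Daskalakis et al., 2018, Theorem 5 and Table 2; lower bound by Diakonikolas and Kane, 2016).** *Let $\alpha,\beta$ be unknown distributions on $D$ points and let $0<\varepsilon\le1$. Then $O(m(D,\varepsilon))$ samples from each suffice to distinguish $\alpha=\beta$ from $H^2(\alpha,\beta)\ge\varepsilon$ with error at most $1/3$. There are absolute constants $D_0$ and $\varepsilon_0>0$ such that $\Omega(m(D,\varepsilon))$ samples are necessary when $D\ge D_0$ and $\varepsilon\le\varepsilon_0$.*

**Lemma A.2 (Pilot test).** *Let $T$ consist of $k$ independent draws from each of $\alpha,\beta$, and suppose it determines a partition with at most $D$ cells. For $\varepsilon,\rho,\eta\in(0,1]$, there is a test using*
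$$O\Big(\big(k/\rho+m(D,\varepsilon)\big)\log\frac2{\rho\eta}\Big)$$
*samples from each distribution. It rejects with probability at most $\eta$ if $\alpha=\beta$, and at least $1-\eta$ if $\Pr[H_T^2(\alpha,\beta)\ge\varepsilon]\ge\rho$.*

*Proof.* Draw $J=\lceil\rho^{-1}\log(2/\eta)\rceil$ independent copies of $T$ and one separate test sample. For each copy, map the test sample to cells and apply Lemma A.1, amplified to error $\eta/(2J)$. Reject if any application rejects.

The null bound is a union bound. Under the alternative, all copies have $H_T^2<\varepsilon$ with probability at most $\eta/2$. Otherwise, the test for the first copy with $H_T^2\ge\varepsilon$ fails with probability at most $\eta/2$. □

**Paired swaps.** For $j=1,\dots,N$, let $\alpha_j,\beta_j$ be distributions on a finite set $Y_j$. Independently for each $j$, draw one point from each distribution and list the two in random order as $z_j=(z_j^+,z_j^-)$. Define
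$$\theta_j:=\frac{\alpha_j(z_j^+)\beta_j(z_j^-)-\beta_j(z_j^+)\alpha_j(z_j^-)}{\alpha_j(z_j^+)\beta_j(z_j^-)+\beta_j(z_j^+)\alpha_j(z_j^-)}.\tag{1}$$
For $t\in[-1,1]$, draw signs $\omega_j$, independently given $z$, with means $t\theta_j$. Put $y_j:=z_j^{\omega_j}$, and write $\mathbb E_t$ for expectation in this experiment. Summing over the unselected point shows that the $y_j$ are independent with laws
$$\tfrac{1+t}2\,\alpha_j+\tfrac{1-t}2\,\beta_j.$$

**Lemma A.3 (Swap inequality).** *Let a deterministic algorithm query coordinates of $y$ adaptively and output $f(y)\in\{0,1\}$. Let $I_j$ indicate that it queries coordinate $j$.*

*Suppose $\Pi_j$ is a partition of $Y_j$, determined by $z_{-j}:=(z_i)_{i\ne j}$, with the following property. Whenever $y_i\in\{z_i^+,z_i^-\}$ for all $i\ne j$, the value $f(y)$ depends on $y_j$ only through its cell. Let $H_j^2$ be the squared Hellinger distance between $\alpha_j$ and $\beta_j$ on $\Pi_j$. Put $\Delta:=|\mathbb E_1f-\mathbb E_{-1}f|$. Then*
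$$\Delta\le\int_{-1}^1\Big(2\,\mathbb E_t\sum_jI_jH_j^2\Big)^{1/2}\frac{dt}{\sqrt{1-t^2}}.\tag{2}$$
*If a function $\Gamma(z)$ satisfies $H_j\le\Gamma$ for every $j$, then also*
$$\Delta\le\pi\sqrt{2N}\,\mathbb E\,\Gamma.\tag{3}$$

*Proof.* Put $\partial_jf:=\frac12(f|_{\omega_j=1}-f|_{\omega_j=-1})$. Given $z$, the expectation of $f$ is multilinear in the means of the signs. Hence
$$\frac d{dt}\mathbb E_tf=\sum_j\mathbb E_t[\theta_j\,\partial_jf].$$

The pair $z_j$ is independent of $(z_{-j},\omega_{-j})$. Given the latter, $\partial_jf$ depends on $z_j$ only through the cells of its two entries. We may therefore replace $\theta_j$ by its conditional mean $\bar\theta_j$ given these cells. This mean is formula (1) with the cell distributions $\bar\alpha_j,\bar\beta_j$ in place of $\alpha_j,\beta_j$. In particular, it is a function of $z$ alone. With $P=\bar\alpha_j\otimes\bar\beta_j$ and $P'=\bar\beta_j\otimes\bar\alpha_j$,
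$$\mathbb E[\bar\theta_j^2\mid z_{-j}]=\frac12\sum\frac{(P-P')^2}{P+P'}\le H^2(P,P')\le2H_j^2.\tag{4}$$

Now fix $z$ and $|t|<1$, and set $\xi_j:=(\omega_j-t\theta_j)/(1-t^2\theta_j^2)$. These variables are independent and centered, with variances at most $(1-t^2)^{-1}$. They satisfy $\mathbb E_t[f\xi_j\mid z]=\mathbb E_t[\partial_jf\mid z]$. Neither $I_j$ nor $(1-I_j)f$ depends on $\omega_j$. Thus
$$\sum_j\bar\theta_j\,\mathbb E_t[\partial_jf\mid z]=\mathbb E_t\Big[f\sum_jI_j\bar\theta_j\xi_j\ \Big|\ z\Big].$$
Listed in the order of the queries, the terms of the inner sum are martingale differences. Cauchy–Schwarz and averaging over $z$ give
$$\Big|\frac d{dt}\mathbb E_tf\Big|\le\frac1{\sqrt{1-t^2}}\ \mathbb E\Big(\sum_j\bar\theta_j^2\,\mathbb E_t[I_j\mid z]\Big)^{1/2}.\tag{5}$$

The indicator $I_j$ is a function of $(z_{-j},\omega_{-j})$. Jensen's inequality and (4) therefore turn (5) into (2).

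For (3), note that $\bar\theta_j=0$ almost surely when $H_j=0$, and read $0/0$ as $0$. Cauchy–Schwarz, $H_j\le\Gamma$ and (4) give
$$\Big(\mathbb E\sqrt{\textstyle\sum_j\bar\theta_j^2}\Big)^2\le\mathbb E\,\Gamma\cdot\sum_j\mathbb E\frac{\bar\theta_j^2}{H_j}\le2N(\mathbb E\,\Gamma)^2.$$
Use $I_j\le1$ in (5) and integrate. □

**Witnesses.** In the rest of this section, the prefixes $u,v,w$ have positive $r$-probability and length at most $d_{S-1}$. Define
$$\bar r(v):=\min\{r(v),1/n\},\qquad\kappa(v):=\frac{r(v)}{\bar r(v)}=\max\{1,nr(v)\},$$
$$\varepsilon(v):=\frac1{\lambda^6c}\ \max_{u\preceq v}\frac{(|u|+1)\,\bar r(u)}{\bar r(v)}.\tag{6}$$
The quantity $\varepsilon(v)$ is the accuracy at which the quota audit will test after $v$. It is nondecreasing along every string and is at least $(|v|+1)/(\lambda^6c)$.

Call $v$ *affordable* if $\varepsilon(v)\le1$, and *balanced* if $\min\{p(v),q(v)\}\ge r(v)/2$. When $|v|=d_s$, let $p_v,q_v,r_v$ be the conditional laws of the next $2^s$ symbols. An affordable word $v$ is a *witness* if one of the following holds.

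1. It is unbalanced.
2. It is balanced, $|v|=d_s$ for some $s$, and
$$\Pr\big[H_T^2(p_v,q_v)\ge\varepsilon(v)\big]\ge\varepsilon(v)/\sqrt c,$$
where $T$ consists of $k(v):=\lceil2\lambda\kappa(v)\rceil$ draws from each of $p_v,q_v$.

For the next lemma, fix $s<S$ and a deterministic $(n,c)$-auditor. Run it on $2n$ independent responses drawn in advance, $n$ for each endpoint. Assume that the length-$d_s$ prefix $v_j$ of response $j$ follows its endpoint's law $e_j\in\{p,q\}$. Later symbols may follow any law.

Let $N_u$ count the responses that begin with $u$, whether or not they are read. Call the sample *crowded* if $N_u>\lambda\kappa(u)$ for some $|u|\le d_s$. Let $w_j$ be the shortest unaffordable prefix of $v_j$, or $v_j$ itself if there is none. Let $G_j$ be the event that all of the following hold:

- the auditor buys symbol number $2^s$ of response $j$;
- no prefix of $v_j$ is a witness;
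- another response begins with $w_j$;
- the sample is not crowded.

**Lemma A.4 (Charging shared prefixes to tokens).** *In this setting,*
$$\mathbb E\sum_j\mathbf 1\{G_j\}\,\varepsilon(w_j)\le10\lambda^{-4}.$$

*Proof.* The maximum defining $\varepsilon(w_j)$ is attained at an affordable word $u$. Indeed, all proper prefixes of $w_j$ are affordable, and the choice $u=w_j$ gives a value of at most $1$.

Choose $i\le s$ with $d_i\le|u|<d_{i+1}$, and let $u_{ji}$ denote the length-$d_i$ prefix of $v_j$. Then $|u|+1\le2^{i+1}$ and $\bar r(u)\le\bar r(u_{ji})$. The word $u_{ji}$ is affordable. On $G_j$ it is not a witness, so it is balanced.

Let $E_{ji}$ be the event that the auditor buys symbol number $2^i$ of response $j$, that $u_{ji}$ is affordable and balanced, and that at most $\lambda\kappa(u_{ji})$ other responses begin with $u_{ji}$. We have shown that
$$\mathbf 1\{G_j\}\varepsilon(w_j)\le\sum_{i\le s}\frac{2^{i+1}}{\lambda^6c}\,\mathbf 1\{E_{ji}\}\,\frac{\bar r(u_{ji})}{\bar r(w_j)}\,\mathbf 1\{N_{w_j}\ge2\}.\tag{7}$$

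Condition on the other responses and on $u_{ji}=u$. This determines $E_{ji}$, because the decision to buy a symbol precedes seeing it. Suppose $E_{ji}$ holds. The possible values of $w_j$ all extend $u$, and none is a prefix of another. At most $\lambda\kappa(u)$ of them are therefore prefixes of other responses. Each value $w$ has conditional probability
$$e_j(w)/e_j(u)\le4r(w)/r(u).$$
Since $1/\bar r(w)\le n+1/r(w)$, the conditional mean of the product of the last two factors in (7) is at most
$$\bar r(u)\Big(n+\frac{4\lambda\kappa(u)}{r(u)}\Big)\le1+4\lambda\le5\lambda.$$

The token budget gives $\sum_j\mathbf 1\{E_{ji}\}\le c/2^i$. Summing (7) yields the bound $10S\lambda^{-5}\le10\lambda^{-4}$. □

**Lemma A.5 (Witnesses have substantial mass).** *Suppose the rejection probabilities of a prefix $(n,c)$-auditor on $(p,q)$ and $(r,r)$ differ by at least $1/3$. Then a response from $r$ begins with a witness with probability at least $1/(n\lambda^3)$.*

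*Proof.* Suppose the conclusion fails.

**Step 1: Isolate one block.** Truncate all responses at length $d_S$. Let $p^s$ follow $p$ for $d_s$ symbols and then follow the conditional laws of $r$. Define $q^s$ likewise. Then $(p^0,q^0)=(r,r)$ and $(p^S,q^S)=(p,q)$.

For some $s<S$, the rejection probabilities on $(p^s,q^s)$ and $(p^{s+1},q^{s+1})$ differ by at least $1/(3\lambda)$. Fix the auditor's randomness so that this remains true, and put $\ell:=2^s$.

Both experiments give the prefixes $v_1,\dots,v_{2n}$ the same law. Condition on these prefixes, and let coordinate $j$ be the remainder of response $j$. Let $\beta_j$ be its law at stage $s$ and $\alpha_j$ its law at stage $s+1$. The auditor queries coordinate $j$ when it buys symbol number $\ell$ of that response. Hence $\sum_jI_j\le c/\ell$.

Apply Lemma A.3 with
$$\Pi_j:=\Pi\big(\{z_i^+,z_i^-:\ i\ne j,\ v_i=v_j\}\big).$$
Its hypothesis holds because the output of a deterministic prefix auditor is a function of the pairwise common prefix lengths. Averaging (2) over the prefixes and using Jensen's inequality gives
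$$\frac1{3\lambda}\le\pi\sup_t\sqrt{2\Phi_t},\qquad\Phi_t:=\mathbb E_t\sum_jI_jH_j^2,\tag{8}$$
where $\mathbb E_t$ now includes the prefixes. Lemma A.4 applies for every $t$. We will show that $\Phi_t=O(\lambda^{-3})$, which contradicts (8) when $C_0$ is large.

**Step 2: Remove rare events.** Since $e_j\le2r$ and $H_j^2\le2$, the indices for which $v_j$ has a witness prefix contribute at most $8\lambda^{-3}$ to $\Phi_t$.

Given that response $j$ begins with $u$, the number of other responses that do so is a sum of independent indicators with mean at most $2\kappa(u)$. By Chernoff's bound, it reaches $(\lambda-1)\kappa(u)$ with probability at most $2^{1-\lambda}$. A union bound over $j$ and $|u|$ shows that the sample is crowded with probability at most $4c^22^{-\lambda}$. Crowded samples thus contribute at most $16c^32^{-\lambda}\le\lambda^{-3}$.

If $N_{v_j}=1$, then $\Pi_j$ is trivial and $H_j=0$. Every remaining nonzero term of $\Phi_t$ therefore lies in the event $G_j$.

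**Step 3: Bound each remaining distance.** If $v_j$ is unaffordable, then $H_j^2\le2\le2\varepsilon(w_j)$.

Otherwise $v:=v_j=w_j$ is balanced and is not a witness. Let $T_v$ contain the first $\ell$ symbols of $z_i^+$ and $z_i^-$ for every $i$ with $v_i=v$. The likelihood ratio $\alpha_j/\beta_j$ depends only on the first $\ell$ symbols, so subdividing a fixed length-$\ell$ block adds nothing to $H_j^2$. Also, $r_v$ is a mixture of $p_v$ and $q_v$. Monotonicity under refinement and convexity of $H^2$ give
$$H_j^2\le H_{T_v}^2((e_j)_v,r_v)\le H_{T_v}^2(p_v,q_v).$$

Let $F_v$ be the event that the last quantity is at least $\varepsilon(v)$. Given the prefixes, $T_v$ consists of $2N_v\le k(v)$ independent draws from mixtures of $p_v$ and $q_v$. It can be coupled to lie inside the collection $T$ in the definition of a witness. Hence
$$\Pr[F_v\mid v_1,\dots,v_{2n}]\le\varepsilon(v)/\sqrt c,\qquad H_j^2\le\varepsilon(v)+2\cdot\mathbf 1\{F_v\}.\tag{9}$$
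By Lemma A.4, all contributions other than those of the events $F_v$ total at most $20\lambda^{-4}$.

**Step 4: Control the events $F_v$.** Condition on an uncrowded list of prefixes. Let $v$ be affordable, with no witness prefix and with $N_v\ge2$. Let $J_v$ count the queried coordinates with $v_j=v$. Each of these satisfies $G_j$.

Whether $J_v\ge1$ is determined by the coordinates with $v_j\ne v$. This event is therefore independent of $F_v$. By (9),
$$\mathbb E_t[J_v\mathbf 1\{F_v\}]\le\min\{N_v,c/\ell\}\cdot\Pr[J_v\ge1]\cdot\varepsilon(v)/\sqrt c.\tag{10}$$

If $\min\{N_v,c/\ell\}\le\lambda\sqrt c$, the right side is at most $\lambda\varepsilon(v)\mathbb E_tJ_v$. After summing over such $v$ and averaging over the prefixes, Lemma A.4 bounds the total by $10\lambda^{-3}$.

Otherwise $N_v>\lambda$ and $\ell<\sqrt c$. Since the sample is uncrowded, $r(v)>1/n$. Thus $\bar r=1/n$ on every prefix of $v$, and $\varepsilon(v)=\ell/(\lambda^6c)$. The right side of (10) is then at most $N_v/(\lambda^6c)$. These terms sum to at most $2\lambda^{-6}$, because $n\le c$.

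Adding the contributions proves $\Phi_t=O(\lambda^{-3})$. □

**Proof of the upper bound in Theorem 4.1.**

*Cost.* Since $B\ge c$, we have $\sum_{|u|=d}Q(u)\le2BM/(d+1)$ for $d<c$. Round $s$ buys at most
$$\sum_{|u|<d_s}Q(u)+2^s\sum_{|u|=d_s}Q(u)=O(BM\lambda)$$
tokens. Including the survey, the total is $O(BM\lambda^2)=O(nc^{5/3}\lambda^{16})$.

*Validity.* Fix the survey, a round and a word $v$. Imagine that the responses $x_i$ of the round are drawn in full. The set admitted at $v$ is determined by the values $\operatorname{lcp}(x_i,v)$. Given these values, the admitted responses independently come from $p$ with probability $p(v)/(2r(v))$. Given also their sources, their continuations are independent with the corresponding conditional laws.

When $p=q$, each check therefore rejects with probability at most $\max\{2e^{-\lambda^2/32},2^{-\lambda}\}$. There are $O(c^2\lambda^6)$ checks. A union bound proves validity.

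*Power.* Let $(p,q)\in\mathcal P_{\rm str}(n,c)$. By Lemma A.5, some survey response begins with a witness, except with probability $e^{-10}$.

At most $nc$ words of length below $c$ have $r(u)>1/n$. By Chernoff's bound, all of them satisfy $M_u\ge nr(u)$ with probability at least $0.99$. In that event, $M_u\ge\kappa(u)$ for every surveyed prefix. Fix a survey with both properties, and a witness $v$ that occurs in it.

Consider the last round if $v$ is unbalanced, and the round with $d_s=|v|$ otherwise. Put
$$R:=\Big\lfloor\frac{B}{4\lambda^6c\,\varepsilon(v)\bar r(v)}\Big\rfloor.$$
For every $u\preceq v$, definition (6) gives
$$\frac{Q(u)}{r(u)}\ge\frac B{(|u|+1)\bar r(u)}\ge4R.$$
In particular, the round has at least $R$ responses. Among the first $R$, the number beginning with $u$ has mean at most $Q(u)/4$. Since $Q(u)\ge\lambda^{11}$, Chernoff's bound and a union bound show that, with probability at least $0.99$, none of these responses is abandoned at a prefix of $v$.

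The number of them that begin with $v$ is binomial with mean
$$Rr(v)\ge\mu:=\frac{\lambda^5c^{2/3}\kappa(v)}{8\varepsilon(v)}\ge\frac{\lambda^5}8.$$
With probability at least $0.99$, this number is at least $\mu/2$ and, if $v$ is balanced, each endpoint supplies at least $\mu/8$ of them.

If $v$ is unbalanced, its source probability lies outside $[1/4,3/4]$. The first check then fails to reject with probability at most $e^{-\lambda^2/32}$.

If $v$ is balanced, choose powers of two $k\in[k(v),2k(v))$ and $\varepsilon\in(\varepsilon(v)/2,\varepsilon(v)]$. The audit tries this choice. By monotonicity of $H_T^2$, the alternative hypothesis of Lemma A.2 holds with $\rho=\varepsilon/\sqrt c$. For $\ell=2^s$ we have $\ell^2/\varepsilon\le2\lambda^6c^2$. The number of blocks required is therefore
$$O(\lambda)\Big(\frac{k\sqrt c}\varepsilon+\frac{(k\ell)^{2/3}}{\varepsilon^{4/3}}\Big)=O\Big(\frac{\lambda^4c^{2/3}\kappa(v)}{\varepsilon(v)}\Big).$$
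This is at most $\mu/8$ when $C_0$ is large. So the pilot test is run, and it fails with probability at most $2^{-\lambda}$. All failure probabilities sum to less than $1/3$. □

## B PROOF OF THE STREAMING LOWER BOUND

We construct endpoints that contain many closeness problems. A tailored auditor can cheaply locate the relevant one, whereas a universal auditor must pay for most of them.

**Lemma B.1 (Testing a known pair).** *For distinct distributions $\alpha,\beta$ on a finite set, some test uses $O(1/H^2(\alpha,\beta))$ samples per source, rejects every equal pair with probability at most $1/4$, and rejects $(\alpha,\beta)$ with probability at least $0.99$.*

*Proof.* Given $k$ pairs $(X_i,Y_i)$, consider the event
$$\prod_i\alpha(X_i)\beta(Y_i)>\prod_i\beta(X_i)\alpha(Y_i).$$
For equal sources, exchanging the two samples shows that it has probability at most $1/2$. Under $(\alpha,\beta)$, it fails with probability at most $(\sum_x\sqrt{\alpha(x)\beta(x)})^{2k}\le e^{-kH^2(\alpha,\beta)}$. Reject if it occurs in both of two independent repetitions. □

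We will apply this test to fresh responses after decoding them with a separate calibration sample. Given that sample, the same map is applied to both endpoints. The resulting auditor is therefore valid for *all* equal endpoints, whether or not decoding succeeds.

**A binary code.** Let $W=2^b$ and $D\ge1$. For an address $A\in\{0,1\}^b$, put $\operatorname{enc}(A):=A_10A_20\cdots A_b0$. Define three kinds of words, each followed by zeros forever:

- *payloads* $\operatorname{enc}(A)\,0^{D+i-1}1$, for each address $A$ and $i\in\{1,\dots,D\}$;
- *side markers* $A_10\cdots A_{j-1}0\,11$, for $1\le j\le b$ and all $A_1,\dots,A_{j-1}$;
- *end markers* $\operatorname{enc}(A)\,0^{2D}0$ and $\operatorname{enc}(A)\,0^{2D}1$.

There are $3W-1$ markers. A *coded endpoint* outputs a uniform marker with probability $1/2$ and a payload otherwise. A calibration sample of size $O(W\log(2W))$ contains every marker with probability at least $0.99$.

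**Lemma B.2 (Decoding by prefix comparisons).** *Suppose the calibration sample contains every marker. Prefix comparisons within the first $2b$ symbols assign an address to each word. The address is correct for payloads and end markers, and at most one side marker receives any given address.*

*If the words with address $A$ are read to length $2b+2D+1$, prefix comparisons also identify the payloads among them and their indices $i$.*

*Proof.* Declare bit $j$ of the address of $x$ to be $1$ exactly when some calibration word $y$ has $\operatorname{lcp}(x,y)=2j-1$. For $x$ beginning with $\operatorname{enc}(A)$, this happens exactly when $A_j=1$, with $y$ the corresponding side marker. The side marker $A_10\cdots A_{j-1}011$ receives the address $(A_1,\dots,A_{j-1},1,0,\dots,0)$. These addresses are distinct.

Next, take the largest common prefix length of $x$ with a different calibration word of the same address. This equals $2b+D+i-1$ for payload $i$ and $2b+2D$ for an end marker. It is below $2b$ for a side marker. □

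**Proof of the lower bound in Theorem 4.1.** Choose a power of two $W=\Theta(n/\log^2n)$ and an integer $D=\Theta(c/\log n)$, with small enough implied constants. Consider coded endpoints whose payload address is uniform. Given address $A$, the index has law $\alpha_A$ under $p$ and $\beta_A$ under $q$.

*The tailored auditor.* Suppose $H^2(\alpha_{A^*},\beta_{A^*})\ge\varepsilon_0$ for some address $A^*$. Open a calibration sample from $p$ and $O(W)$ fresh responses from each endpoint. Read all of them to length $2b$, and continue only those assigned the address $A^*$.

Decode a fresh response to its index if it is a payload with address $A^*$, and to $\bot$ otherwise. After successful calibration, the decoded laws have squared Hellinger distance at least $\varepsilon_0/(2W)$. Apply Lemma B.1.

After successful calibration, the words assigned the address $A^*$ form a fixed set of probability $O(1/W)$. The expected number of tokens bought on this event is therefore
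$$O\big(W\log^2(2W)+D\log(2W)\big)\le c/100.$$
Let the auditor accept whenever it would exceed $c$ tokens. This preserves validity and leaves power at least $0.97$. It opens at most $n$ responses per endpoint, so $(p,q)\in\mathcal P_{\rm str}(n,c)$.

*Hard priors.* Let $m_0=\lfloor c_1D^{2/3}\rfloor$ for a small absolute constant $c_1>0$. Consider pairs of distributions on $D$ points. There are priors $\nu_0$ on equal pairs and $\nu_1$ on pairs with $H^2\ge\varepsilon_0$ such that the two resulting laws of $m_0$ samples per source are within total variation $1/10$.

Indeed, otherwise the minimax theorem would give a test whose rejection probability on every such unequal pair exceeds that on every equal pair by $1/10$. A constant number of repetitions would then contradict Lemma A.1.

*The universal auditor.* Let a valid auditor with budget $U$ detect all of $\mathcal P_{\rm str}(n,c)$. In the null experiment, draw every $(\alpha_A,\beta_A)$ independently from $\nu_0$. In experiment $A$, draw the pair at address $A$ from $\nu_1$ instead.

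Call a response *deep at $A$* if it begins with $\operatorname{enc}(A)$ and more than $2b+D$ of its symbols are bought. There are at most $U/D$ deep responses in total. Hence, for some $A$, the null probability of more than $m_0$ deep responses at $A$ is at most
$$\delta:=\frac U{WD(m_0+1)}.$$

Interrupt the auditor just before it creates deep response number $m_0+1$ at $A$. The first $2b+D$ symbols of a payload do not depend on its index. The interrupted run can therefore be simulated with $m_0$ samples from each of $\alpha_A,\beta_A$.

In the null experiment, the auditor accepts without interruption with probability at least $2/3-\delta$. In experiment $A$, this probability is at least $2/3-\delta-1/10$, and it must be at most $1/3$. Thus $\delta\ge7/30$, and
$$U=\Omega(WD^{5/3})=\Omega(nc^{5/3}/\log^4n).\qquad\square$$

## C PROMPT FEES, LENGTH CAPS, AND STRONGER BENCHMARKS

**Proof of Corollary 4.2.** Prepend $0^\varphi$ to both endpoints. A benchmark of total cost $c$ becomes a prefix $(\lfloor c/\varphi\rfloor,c)$-auditor. It has the same rejection probabilities on the padded versions of $(p,q)$ and $(r,r)$, which is all that Lemma A.5 requires.

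Simulate the quota audit on the padded endpoints, opening a real response only when symbol $\varphi+1$ is requested. The real cost is at most the simulated cost, which is $\widetilde O(c^{8/3}/\varphi)$.

For the lower bound, apply Theorem 4.1 with $\lfloor c/(4\varphi)\rfloor$ responses per endpoint and $\lfloor c/2\rfloor$ tokens. These benchmarks have total cost at most $c$. □

**Lemma C.1 (Upper bounds at fixed length).** *For $n\ge2$ and $L\ge1$,*
$$U(\mathcal P_{\rm cap}(n,L))=O\big(L\,m(nL,1/n)\log n\big),$$
$$U(\mathcal P_{\rm sym}(n,L))=O\big(L\,m((7nL)^L,1/n)\log n\big).$$

*Proof.* For the first class, use the partition $\Pi(T)$. For the second, put two words in the same cell if some permutation of $\Sigma$ that fixes every symbol of $T$ maps one to the other. Both partitions become finer as $T$ grows.

For $|T|\le6n$, they have at most $6nL+1$ and $(7nL)^L$ cells, respectively. To see the second count, note that each position holds either a symbol of $T$ or one of at most $L$ new symbols, numbered by first appearance.

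Fix the benchmark's randomness so that its rejection probabilities on $(p,q)$ and $(p,p)$ differ by at least $1/3$. Apply Lemma A.3 to its $2n$ responses, with $\alpha_j$ the law of response $j$ under $(p,q)$ and $\beta_j=p$. Let $\Pi_j$ be generated by the words in $z_{-j}$. The hypothesis of the lemma follows from the invariance of the benchmark.

Take $\Gamma$ to be the Hellinger distance between $p$ and $q$ on the partition generated by all of $z$. Let $T$ contain $3n$ draws from each endpoint. Inequality (3) and monotonicity give
$$\mathbb E\,H_T(p,q)\ge\mathbb E\,\Gamma\ge\frac1{20\sqrt n}.$$
Since $H_T\le\sqrt2$, it follows that
$$\Pr\Big[H_T^2(p,q)\ge\frac1{1600n}\Big]\ge\frac1{60\sqrt n}.$$

Lemma A.2 now gives a valid test with $O((n^{3/2}+m(D,1/n))\log n)$ responses, where $D\ge n$ is the bound on the number of cells. The second term dominates, and each response costs $L$ tokens. □

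**Proof of Theorem 4.3.** The upper bound is Lemma C.1, because
$$L\,m(nL,1/n)=\min\{c^{7/4},n^{1/3}c^{5/3}\}.$$

For the lower bound, use the code of Appendix B with $W=\Theta(n/\log n)$ and $D=\lfloor L/6\rfloor$, and prepend $0^D$ to every word. Decoding requires $3D+2b+1\le L$ symbols. Let the payload laws be arbitrary distributions $\alpha,\beta$ on the $WD$ pairs $(A,i)$. By Lemmas B.1 and B.2, the endpoints belong to $\mathcal P_{\rm cap}(n,L)$ whenever $H^2(\alpha,\beta)\ge C/n$, for a large absolute constant $C$.

An auditor with budget $U$ reads past the initial zeros on at most $U/D$ responses. It can therefore be simulated with that many samples from each of $\alpha,\beta$. Lemma A.1 gives
$$U=\Omega\big(D\,m(WD,C/n)\big)=\Omega\big(L\,m(nL,1/n)/\log n\big).\qquad\square$$

**Proof of Theorem 4.4(a).** The upper bound is Lemma C.1. For the lower bound, take $W=\Theta(n/\log n)$ and distinct symbols $a_1,\dots,a_W,g_0,\dots,g_W$. Each endpoint outputs a word of length $L$ as follows.

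- With probability $3/5$, it outputs $g_0^L$.
- With probability $1/5$, it outputs a uniform choice among the $2W$ markers $g_{i-1}g_i^{L-1}$ and $a_ig_i^{L-1}$, for $1\le i\le W$.
- With probability $1/5$, it outputs a payload in $\{a_1,\dots,a_W\}^L$, with law $\alpha$ under $p$ and $\beta$ under $q$.

With probability at least $0.99$, a calibration sample of size $\lfloor n/2\rfloor$ contains all markers and has $g_0^L$ as its majority word. This identifies $g_0$. Inductively, $g_i$ is the second symbol of the unique nonconstant word beginning with $g_{i-1}$. Then $a_i$ is the first symbol of the only other word whose second symbol is $g_i$.

This procedure is invariant under permutations of $\Sigma$ and decodes every payload. By Lemma B.1, the pair lies in $\mathcal P_{\rm sym}(n,L)$ whenever $H^2(\alpha,\beta)\ge C/n$. Every response that is read costs at least one token, so Lemma A.1 gives
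$$U=\Omega\big(m(W^L,C/n)\big)=\widetilde\Omega(n^{\gamma_L}).\qquad\square$$

**Proof of Theorem 4.4(b).** Let $p$ generate independent bits, each equal to $0$ with probability $2/3$. For $w\in\{0,1\}^h$, let $q_w$ have the same next-symbol laws, except that it always outputs $1$ after the prefix $w$.

A tailored auditor draws $O(\log h)$ next symbols from $p$ at its current prefix. Except with probability $1/(100(h+1))$, both symbols appear and the more frequent one is $0$. The auditor can thus follow $w$ using only prefix comparisons. It identifies the two symbols after $w$ in the same way, and applies Lemma B.1 to fresh draws there. It is valid, detects $(p,q_w)$, and costs $O(h\log h)$.

Now run a universal auditor with budget $U$ on $(p,p)$. For some $w$, it requests a symbol immediately after $w$ with probability at most $U/2^h$. Until that request, its runs on $(p,p)$ and $(p,q_w)$ can be coupled to agree. Hence $U\ge2^h/3$. Taking $h=\Theta(c/\log c)$ completes the proof. □
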